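\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Counting particles of unknown shapes below the detection limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the particles in a noisy $N\times N$ image can be counted when none of them can be detected. The particles have unknown and different shapes and can be arbitrarily numerous. We show that the minimax error is governed by their holes. Let $\sigma\ge2$ be the ratio of noise to contrast. Without holes, the error is of order $N\sigma^3$, with sharp constant $\sqrt2$ as $\sigma$ grows. With holes of at most $k\ge1$ pixels, it is of order $N\sigma^{3k+4}$. For arbitrary shapes and fixed noise it is $N^2/\log N$, up to a factor $(\log\log N)^2$. This holds for every noise distribution that does not reveal the picture exactly. In three dimensions we find the rate up to constants. Our planar estimators run in linear time and do not use the noise distribution. Under a three-pixel bulk condition they also adapt to unknown intensities.
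\end{abstract}

\section{Statistical model}

A black-and-white picture $x\in\{0,1\}^\Lambda$ on the screen $\Lambda=\{1,\dots,N\}^2$ is observed through
\[
Y_v=m_v+\varepsilon_v,\qquad m_v=a+(b-a)x_v,\qquad v\in\Lambda .
\]
The $\varepsilon_v$ are independent, with mean zero and variance at most $\sigma^2$, where $\sigma\ge2$. Their distributions are unknown and may vary from pixel to pixel.

We regard the screen as part of the triangular lattice: the neighbours of $v$ are $v\pm(1,0)$, $v\pm(0,1)$ and $v\pm(1,1)$. Pixels with $x_v=1$ are black, and everything outside the screen is white. A \emph{particle} is a black cluster, and a \emph{hole} is a finite white cluster. Objects that touch count as one particle, since even a noiseless picture would not separate them. Our goal is to estimate the number $\pi(x)$ of particles.

Langovoy, Habeck and Sch\"olkopf (2013) used this model, with i.i.d.\ noise, for cryo-electron microscopy. Their percolation algorithm detects $o(\log N)$ particles of unknown shapes, provided that each contains a square of side $\gg\log N$. They estimate $a$ and $b$ from one-coloured squares of side $\gg\sqrt{\log N}$. The number of particles is one of their unknowns, but they do not estimate it.

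Detection does need large particles. In Gaussian noise with $b-a=1$, deleting a particle of $s$ pixels changes the law of the data by at most $\sqrt s/(2\sigma)$ in total variation. If $s\ll\sigma^2$, even a test that is told the shape and the location is powerless. We ask what can be learned about $\pi(x)$ when such particles are allowed.

We work in either of two settings.
\begin{itemize}
\item[(K)] The intensities are known, and normalized to $a=0$, $b=1$. The picture is arbitrary.
\item[(U)] The intensities are unknown, with $b-a\ge1$ and $|a|,|b|\le B$ for a given $B\ge1$. In each row of the screen, every maximal run of one colour has at least three pixels.
\end{itemize}
The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $B$, and we put $B=1$ in setting (K). We write $\|\xi\|_2=(\mathbb E\xi^2)^{1/2}$.

Our benchmark is the minimax risk in setting (K) with i.i.d.\ $\mathcal N(0,\sigma^2)$ noise,
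\[
R_k(N,\sigma)=\inf_{\widehat\pi}\ \sup_x\ \|\widehat\pi-\pi(x)\|_2 .
\]
The supremum is over pictures whose holes have at most $k$ pixels each. Thus $R_0$ refers to pictures without holes and $R_\infty$ to all pictures. Theorem \ref{T2} treats finite $k$, and Theorem \ref{T3} treats $k=\infty$.

We know of no earlier minimax rates for this problem. Bendory et al.\ (2019) estimate signals below the detection limit by third-order autocorrelations, but their data consist of copies of a few templates. Balakrishnan et al.\ (2012) obtain minimax rates for homology from point samples, under a regularity condition on the underlying manifold. The closest work is Klusowski and Wu (2020), on counting the components of a graph from a sampled subgraph. We compare with it below.

\section{Cluster polynomial estimators}

\subsection{Estimators for the intensities}

In setting (U) there may be no large one-coloured square to scan for. We use the method of moments instead, with products of distinct pixels only, so that the noise creates no bias.

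\medskip
\noindent\textbf{Algorithm 1 (Intensities).}
\begin{itemize}
\item Step 1. Summing over all windows $(Y_0,Y_1,Y_2,Y_3)$ of four consecutive pixels in a row, compute
\begin{gather*}
\widehat\mu_1=N^{-2}\sum Y_0,\qquad \widehat\mu_2=N^{-2}\sum Y_0(2Y_1-Y_2),\\
\widehat\mu_3=N^{-2}\sum Y_0(3Y_1Y_2-Y_1Y_3-Y_2Y_3).
\end{gather*}
\item Step 2. Among $\alpha,\beta\in N^{-1}\mathbb Z\cap[-B-1,B+1]$ with $\beta-\alpha\ge1$, find a minimizer $(\widehat a,\widehat b)$ of
\[
\widehat D(\alpha,\beta)=|\widehat\mu_2-(\alpha+\beta)\widehat\mu_1+\alpha\beta|
+|\widehat\mu_3-(\alpha+\beta)\widehat\mu_2+\alpha\beta\widehat\mu_1| .
\]
\end{itemize}

\subsection{Estimators for the number of particles}

For $y\in\mathbb R^\Lambda$ put
\[
\chi(y)=\sum_v y_v-\sum_{\text{edges }uv}y_uy_v+\sum_{\text{triangles }uvw}y_uy_vy_w .
\]
Each bounded face of the black subgraph is a black triangle or contains exactly one hole. Euler's formula therefore gives
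\begin{equation}\label{euler}
\pi(x)=\chi(x)+\#\{\text{holes of }x\}.
\end{equation}
Sykes and Essam (1964) used this identity in their derivation of the critical probability $1/2$ for the triangular lattice.

For a set $A$ of pixels, let $\partial A$ be the set of its neighbours outside $A$.

\begin{definition}
The \emph{cluster polynomial} of order $k\ge0$ is
\[
P_k(y)=\chi(y)+\sum_{v\in\Lambda}h_v(y),\qquad
h_v(y)=\sum_A\ \prod_{u\in A}(1-y_u)\prod_{u\in\partial A}y_u .
\]
The last sum is over connected $A$ with $1\le|A|\le k$ and $A\cup\partial A\subseteq\Lambda$ whose lexicographically first pixel is $v$.
\end{definition}

At $y=x$, the term of $A$ is the indicator that $A$ is a hole. Hence
\begin{equation}\label{bias}
P_k(x)=\pi(x)-H_k(x),
\end{equation}
where $H_k(x)\le N^2/(k+1)$ is the number of holes with more than $k$ pixels. A single pixel has $|A\cup\partial A|=7$, and adding an adjacent pixel to $A$ increases this number by at most $3$. So $P_k$ is multilinear of degree at most $d_k$, where
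\[
d_0=3,\qquad d_k=3k+4\quad(k\ge1).
\]
At most $C^k$ connected sets of size at most $k$ contain a given pixel. Fix $C_0$ such that they can be listed, and $h_v$ evaluated, in $O(C_0^k)$ operations.

\medskip
\noindent\textbf{Algorithm 2 (Counting).}
\begin{itemize}
\item Step 0. In setting (K), put $X=Y$. In setting (U), run Algorithm 1 and put $X_v=(Y_v-\widehat a)/(\widehat b-\widehat a)$.
\item Step 1. Draw $n=\lceil N^2/C_0^k\rceil$ independent uniform pixels $v_1,\dots,v_n$.
\item Step 2. Compute $\chi(X)+N^2n^{-1}\sum_ih_{v_i}(X)$, and report the nearest point $\widehat\pi_k$ of $[0,N^2]$.
\end{itemize}

The image is never thresholded. Unbiased estimation of an Euler characteristic was used for sampled forests by Frank (1978), and for chordal graphs by Klusowski and Wu (2020). The idea of neglecting large clusters because they are few appears in Chazelle, Rubinfeld and Trevisan (2005).

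\subsection{Accuracy and computational complexity}

\begin{theorem}\label{T1}
In both settings, Algorithm 2 takes $O(N^2+C_0^k)$ operations, and
\[
\|\widehat\pi_k-\pi(x)\|_2\le H_k(x)+C^{k+1}N\sigma^{d_k}.
\]
\end{theorem}

\begin{proof}
The grid in Algorithm 1 has $O(N^2)$ points, so the operation count is clear. The final projection can only reduce the error, and we ignore it. Define the \emph{weight} of a multilinear polynomial $P=\sum_Sc_S\prod_{v\in S}y_v$ as $\max_v\sum_{S\ni v}|c_S|$. The weight of $P_k$ is at most $C^{k+1}$.

\begin{lemma}\label{L1}
If $P$ is multilinear, of weight $w$ and degree at most $d$, then $\mathbb EP(Y)=P(m)$ and
\[
\Big\|\sup_{|s|,|t|\le B+1}|P(sY+t)-P(sm+t)|\Big\|_2\le wN(C\sigma)^d .
\]
\end{lemma}

\begin{proof}
The first claim follows from independence. Independence also gives $\|\partial_vP(Y)\|_2\le w(B^2+\sigma^2)^{(d-1)/2}$. By the Efron--Stein inequality,
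\[
\operatorname{Var}P(Y)\le\sigma^2\sum_v\mathbb E(\partial_vP(Y))^2\le w^2N^2(B^2+\sigma^2)^d .
\]
Now expand $P(sy+t)=\sum_{i+j\le d}s^it^jP_{ij}(y)$. Each $P_{ij}$ is multilinear, of weight at most $2^dw$. Apply the variance bound to each of them and add.
\end{proof}

\emph{Part I: stochastic error.} Put $z=x$ in setting (K), and $z_v=(m_v-\widehat a)/(\widehat b-\widehat a)$ in setting (U). The supremum in Lemma \ref{L1} covers the random normalization, so
\[
\|P_k(X)-P_k(z)\|_2\le C^{k+1}N\sigma^{d_k}.
\]
Given the data, the statistic in Step 2 has mean $P_k(X)$ and variance at most $C_0^k\sum_vh_v(X)^2$. Since $|X_u|\le|Y_u|+B+1$, independence gives $\|h_v(X)\|_2\le C^{k+1}\sigma^{d_k}$. Thus the sampling error is also at most $C^{k+1}N\sigma^{d_k}$. By \eqref{bias}, this proves the theorem in setting (K).

\emph{Part II: moments in setting (U).} Let $\mu_j=N^{-2}\sum_vm_v^j$. Evaluate the summands of Algorithm 1 on the noiseless image. A constant window gives $m_0^j$. By the bulk condition, no window contains two colour changes. Each change from a value $u$ to a value $w$ lies in exactly three windows, namely $(u,u,u,w)$, $(u,u,w,w)$ and $(u,w,w,w)$. For $j=2$ and $j=3$ these contribute
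\begin{gather*}
u^2+u(2u-w)+uw=3u^2,\\
u(3u^2-2uw)+u(2uw-w^2)+uw^2=3u^3 .
\end{gather*}
So $N^2\mathbb E\widehat\mu_j$ is the sum of $m_v^j$ over all but the last three columns. By Lemma \ref{L1},
\begin{equation}\label{eta}
\eta:=N^{-1}+\max_{j\le3}|\widehat\mu_j-\mu_j|
\quad\text{satisfies}\quad\|\eta\|_2\le C\sigma^3/N .
\end{equation}

\emph{Part III: the effect of estimating $a$ and $b$.} Define $D$ like $\widehat D$, with $\mu_j$ in place of $\widehat\mu_j$. Then $D(a,b)=0$. Rounding $a$ down and $b$ up gives an admissible grid point, and so $D(\widehat a,\widehat b)\le C\eta$. Let $p$ be the fraction of black pixels, and let $g(t)=(t-\widehat a)(t-\widehat b)$. We have
\[
D(\widehat a,\widehat b)=|(1-p)g(a)+pg(b)|+|a(1-p)g(a)+bpg(b)| .
\]
As $b-a\ge1$, it follows that $(1-p)|g(a)|+p|g(b)|\le C\eta$. As $\widehat b-\widehat a\ge1$, the distance from $t$ to $\{\widehat a,\widehat b\}$ is at most $2|g(t)|$. Therefore
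\begin{equation}\label{dist}
\sum_v\operatorname{dist}(m_v,\{\widehat a,\widehat b\})\le CN^2\eta .
\end{equation}
Put $x'_v=\mathbf 1\{z_v\ge1/2\}$. Then $\sum_v|z_v-x'_v|\le CN^2\eta$. On the segment from $z$ to $x'$ all coordinates are bounded by $2B+1$, so the partial derivatives of $P_k$ are bounded by $C^{k+1}$. Hence
\[
|P_k(z)-P_k(x')|\le C^{k+1}N^2\eta .
\]

If $x'=x$, then $|P_k(x')-\pi(x)|=H_k(x)$. Otherwise, since rounding is monotone, $a$ and $b$ are rounded to the same point of $\{\widehat a,\widehat b\}$. Then $x'$ is constant and $P_k(x')\in\{0,1\}$. One of $a,b$ is at distance at least $1/2$ from $\{\widehat a,\widehat b\}$, so by \eqref{dist} its colour occupies at most $CN^2\eta$ pixels. Recolouring one pixel changes $\pi$ by at most $2$, whence $\pi(x)\le1+CN^2\eta$. In both cases
\[
|P_k(z)-\pi(x)|\le H_k(x)+C^{k+1}N^2\eta .
\]
Together with \eqref{eta} and Part I, this proves the theorem.
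\end{proof}

\begin{remark}
If each colour occupies a fixed fraction of the screen, \eqref{eta} and \eqref{dist} show that $\widehat a$ and $\widehat b$ converge at the rate $\sigma^3/N$. For fixed $\sigma$ this is the parametric rate for the whole screen, although all particles and gaps may have bounded size.
\end{remark}

\section{Minimax rates for bounded holes}

The powers of $\sigma$ in Theorem \ref{T1} cannot be improved, even when the noise is known to be Gaussian.

\begin{theorem}\label{T2}
1. If $k\ge0$ and $\sigma^{d_k}\le N$, then
\[
c^{k+1}N\sigma^{d_k}\le R_k(N,\sigma)\le C^{k+1}N\sigma^{d_k}.
\]

\noindent 2. If $\sigma\to\infty$ and $\sigma^3/N\to0$, then
\[
R_0(N,\sigma)=(\sqrt2+o(1))\,N\sigma^3 ,
\]
and the estimator $\chi(Y)$ attains this risk.
\end{theorem}

\begin{proof}
A \emph{tile} is a picture on a rectangle whose outer layer of pixels is white. We place disjoint tiles on a white screen, so that their particle counts add up. For a signed measure $\nu$ on tiles, write $\nu(\pi)=\int\pi\,d\nu$.

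\begin{lemma}\label{L2}
Let $\mu+\theta\nu$, $|\theta|\le\theta_0$, be probability laws on tiles with at most $s$ particles and with holes of at most $k$ pixels. Suppose that the Fisher information about $\theta$ in one noisy tile is at most $I$, and that $M$ tiles fit on the screen. Then
\[
R_k\ge\frac{M|\nu(\pi)|}{\sqrt{MI+10\,\theta_0^{-2}}}-s\sqrt M .
\]
\end{lemma}

\begin{proof}
Give $\theta$ the density proportional to $(\theta_0^2-\theta^2)^2$ on $[-\theta_0,\theta_0]$, whose Fisher information is $10\,\theta_0^{-2}$. Given $\theta$, draw $M$ independent tiles. The van Trees inequality (Gill and Levit, 1995) states that every estimator of $\theta$ has mean squared error at least $(MI+10\,\theta_0^{-2})^{-1}$. Given $\theta$, the count has mean $M\mu(\pi)+\theta M\nu(\pi)$ and variance at most $Ms^2$. Apply the inequality to $(\widehat\pi-M\mu(\pi))/(M\nu(\pi))$ and use the triangle inequality.
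\end{proof}

For a finite set $S$ of pixels, put $\nu_S=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\delta_U$, where $\delta_U$ is the point mass at the picture with black set $U$. Then $\nu_S(\pi)$ is the coefficient of $\prod_{v\in S}x_v$ in the multilinear expansion of $\pi$. Let $g_0,g_1$ be the densities of a white and of a black observation. Adding noise turns $\nu_S$ into the signed density $\prod_{v\in S}(g_1-g_0)(y_v)\prod_{v\notin S}g_0(y_v)$.

\emph{Part I.} The upper bound is Theorem \ref{T1}. For the lower bound, put $\bar g=(g_0+g_1)/2$ and note that
\begin{equation}\label{hell}
\kappa:=\int\frac{(g_1-g_0)^2}{\bar g}\le4\int(\sqrt{g_1}-\sqrt{g_0})^2
=8\big(1-e^{-1/(8\sigma^2)}\big)\le\sigma^{-2}.
\end{equation}
First colour the pixels with two even coordinates by fair coins, and leave the rest white. Then $\pi$ is the number of black pixels. The coins are independent given the data, each with expected posterior variance $1/4-\kappa/16$. Hence
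\begin{equation}\label{root}
R_k\ge cN .
\end{equation}

Write $d=d_k$. For $k=0$, let $S$ be a triangle, so that $\nu_S(\pi)=1$. For $k\ge1$, let $S=A\cup\partial A$, where $A$ is a horizontal segment of $k$ pixels. Then $|S|=d$. The complement of $S$ is connected and adjacent to every pixel of $\partial A$. So a picture supported in $S$ has all its holes inside $A$, and $\pi=P_k$ on such pictures. Only the term of $A$ itself involves all of $S$, and thus $|\nu_S(\pi)|=1$.

Let $\mu$ be uniform on the subsets of $S$, and take $\nu=\nu_S$ and $\theta_0=2^{-d-1}$. Then $\mu+\theta\nu\ge\mu/2$, so \eqref{hell} allows $I=2\sigma^{-2d}$. We can take $s=d$ and $cN^2/d\le M\le N^2$. Lemma \ref{L2} gives
\[
R_k+dN\ge c\min\{\sqrt M\sigma^d,\ 2^{-d}M\}\ge c^{k+1}N\sigma^d ,
\]
where we used $\sigma^d\le N$. By \eqref{root}, the left side is at most $CdR_k$. This proves Part 1.

\emph{Part II.} On pictures without holes, $\chi(Y)$ is unbiased. Expanding it in products of distinct noise variables gives variance at most $2N^2\sigma^6+CN^2\sigma^4$, because there are fewer than $2N^2$ triangles.

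For the lower bound, fix $r\ge2$ and use tiles of side $r+2$. Let $\mathcal T$ be the set of the $2(r-1)^2$ triangles in the inner $r\times r$ square. Let $\mu$ be uniform on the subsets of this square with at most three pixels; none of them has a hole. Put $\nu=\sum_{T\in\mathcal T}\nu_T$. Then $\nu(\pi)=|\mathcal T|$, and $\mu+\theta\nu$ is a probability law for $|\theta|\le\theta_0(r)$.

Under pure noise, the likelihood ratios $g_1/g_0$ are $W_v=\exp(Z_v/\sigma-1/(2\sigma^2))$, with independent standard normal $Z_v$. The Fisher information is
\[
I(\theta)=\mathbb E\Big[q_\theta^{-1}\Big(\sum_{T\in\mathcal T}\prod_{v\in T}(W_v-1)\Big)^2\Big],
\]
where $q_\theta$ is a convex combination of products $\prod_{v\in U}W_v$. We have
\[
|\log q_\theta|\le\sigma^{-1}\sum_v(|Z_v|+1),\qquad
\sigma|W_v-1|\le(|Z_v|+1)e^{|Z_v|+1},
\]
and $\sigma(W_v-1)\to Z_v$. By dominated convergence, $\sigma^6I(\theta)\to|\mathcal T|$ uniformly in $\theta$. Take $M=\lfloor N/(r+2)\rfloor^2$. Since $M\sigma^{-6}\to\infty$, Lemma \ref{L2} yields
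\[
R_0\ge(1-o(1))\sqrt{M|\mathcal T|}\,\sigma^3=(1-o(1))\sqrt2\,\frac{r-1}{r+2}\,N\sigma^3 .
\]
Finally let $r\to\infty$.
\end{proof}

\section{Counting particles of arbitrary shapes}

When large holes are allowed, the error is almost as large as the screen. Klusowski and Wu (2020) prove a lower bound of order $n/\log n$ for sampled graphs on $n$ vertices, by comparing one long cycle with two shorter ones. Their observer sees a subgraph only up to isomorphism. Ours knows the position of every pixel, and the picture has to fit in the plane.

We therefore hide the count in the parity of many random bits. Minsky and Papert (1969, Chapter 5), partly following Huffman, drew switching networks whose connectedness encodes a parity, and we borrow this idea. Their planar networks need area of order $t^2$ for $t$ bits. We use networks as the switches of larger networks, and hide a bit to within $\sigma^{-t}$ in area $O(t\log^2t)$. See Ambainis et al.\ (2020) for a different recursive construction, which bounds the quantum query complexity of grid connectivity.

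Put
\[
\ell=2+\frac{\log N}{\log\sigma}.
\]

\begin{theorem}\label{T3}
There is an absolute constant $N_0$ such that the following hold for $N\ge N_0$ and all $\sigma\ge2$.

\medskip
\noindent 1. For a suitable constant $c_0>0$, Algorithm 2 with $k=\lfloor c_0\ell\rfloor$ takes $O(N^2)$ operations and has error $\|\widehat\pi_k-\pi(x)\|_2\le CN^2/\ell$, in both settings.

\medskip
\noindent 2. Let $a=0$, $b=1$, and let the noise be $\mathcal N(0,\sigma^2)$. For some $M\ge cN^2/(\ell\log^2\ell)$ there are two random pictures, one with exactly $M$ and one with exactly $2M$ particles, whose noisy images are within $1/N$ in total variation. Both satisfy the bulk condition in (U), and each particle has at most one hole. Consequently,
\[
\frac{cN^2}{\ell\log^2\ell}\le R_\infty(N,\sigma)\le\frac{CN^2}{\ell}.
\]

\noindent 3. Let $a=0$, $b=1$, and let the noise be i.i.d.\ with any given law $F$, with no moment condition. If $F$ and its shift by $1$ are mutually singular, the minimax risk over all pictures is zero. Otherwise, for $N\ge N_0(F)$, it lies between
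\[
\frac{c_FN^2}{\log N\,(\log\log N)^2}\qquad\text{and}\qquad\frac{C_FN^2}{\log N}.
\]
\end{theorem}

\begin{remark}
The risk increases with $\sigma$, since one can always add noise. So Theorems \ref{T2} and \ref{T3} say exactly when the particle density $\pi(x)/N^2$ can be estimated uniformly consistently. The condition is $\sigma=o(N^{1/3})$ without holes, $\sigma=o(N^{1/(3k+4)})$ for holes of at most $k\ge1$ pixels, and $\sigma=N^{o(1)}$ in general. We have not removed the factor $\log^2\ell$ between the two planar bounds.
\end{remark}

\begin{proof}
\emph{Part I.} Take $c_0\le1/4$. If $k=0$, then $\ell<1/c_0$, and the trivial bound $N^2$ suffices. If $k\ge1$, then $\ell\ge4$ and $k+1\le4c_0\log N/\log\sigma$. Since $\sigma\ge2$, a small $c_0$ makes both $C_0^k$ and $C^{k+1}\sigma^{d_k}$ at most $\sqrt N$. Theorem \ref{T1} bounds the error by $N^2/(k+1)+N^{3/2}\le CN^2/\ell$.

\emph{Part II.} At the end of the construction we enlarge every pixel to a $3\times3$ block. This preserves particles and holes, because two blocks are adjacent exactly when the original pixels are. Until then, we regard each pixel as observed nine times.

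\begin{definition}
A \emph{switch} of odd side $L$ is a picture on an $L\times L$ square with the following properties.
\begin{itemize}
\item The black pixels of its outer layer are the midpoints of the left, top and bottom sides. We call them the \emph{pole}, the \emph{top} and the \emph{bottom}.
\item It has two particles and no holes. One particle contains the top, and the other contains the bottom.
\end{itemize}
Its \emph{state} is $0$ if the pole is connected to the top, and $1$ otherwise. A \emph{hidden switch} is a pair of laws on switches of the same side, one supported on each state. Its \emph{leak} is the total variation distance between the two laws of the noisy observations.
\end{definition}

The \emph{elementary switch} has side $5$. Its black pixels are $(1,3)$, $(2,3)$, $(3,3)$, $(3,1)$ and $(3,5)$, together with $(3,4)$ in state $0$ or $(3,2)$ in state $1$.

\begin{lemma}\label{L3}
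There is an absolute constant $K$ with the following property. Given a hidden switch of side $L$ and leak $\epsilon$, and a positive multiple $n$ of $4$, there is a hidden switch of side $L'$ and leak $\epsilon'$ with
\[
L'\le nL+Kn^2,\qquad \epsilon'\le\big(1-(1-\epsilon)^4\big)^{n^2/4}.
\]
\end{lemma}

\begin{proof}
We thread $h=n^2/4$ nested rings through an $n\times n$ array of switches, with four switches on each ring.

\emph{The rings.} List the points of $\{1,\dots,n\}^2$ column by column, from bottom to top, and split the list into $h$ groups of four. Let group $i$ consist of $s_{i,r}=(u,v-3+r)$, $r=0,1,2,3$. With $e=i/(2h)$, let $\Omega_i$ be the union of the three closed rectangles with lower left corner $(-e,-e)$ and upper right corners
\[
(u-1+e,\ n+e),\qquad(u,\ v+e),\qquad(u+e,\ v-4+e).
\]
Its boundary $\Gamma_i$ is a simple polygon with at most eight sides. The four points $s_{i,r}$ lie inside one vertical side, with $\Omega_i$ on their left.

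The set $\Omega_i$ lies in the interior of $\Omega_{i+1}$. Indeed, $e$ increases with $i$. If group $i+1$ is in the same column, its first rectangle covers the first rectangle of $\Omega_i$, and its third covers the other two. If it starts a new column, its first rectangle covers all of $\Omega_i$. All rings lie inside the frame $[-1,n+2]^2$.

\emph{The wires.} Read $r$ modulo $4$, and let $\Gamma_{i,r}$ be the open counterclockwise arc from $s_{i,r}$ to $s_{i,r+1}$. Add the following pairwise disjoint wires. They consist of horizontal and vertical segments, and meet the rings and the boundary of the frame only at their ends.
\begin{itemize}
\item Inside $\Gamma_1$, join $s_{1,0}$ to $s_{1,1}$, and $s_{1,2}$ to $s_{1,3}$.
\item For $i\ge2$ and each $r$, join $s_{i,r}$ to a point of $\Gamma_{i-1,r}$, between the two rings.
\item Outside $\Gamma_h$, join $\Gamma_{h,0}$, $\Gamma_{h,1}$ and $\Gamma_{h,2}$ to the midpoints of the top, left and bottom sides of the frame, respectively.
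\end{itemize}
The wires in each annulus exist because the cyclic orders on its two boundaries agree. Each region, with its marked points, is described by a bounded number of coordinates. Up to increasing changes of the two axes there are only finitely many such configurations. So a bounded number of segments suffices in each region, and the whole drawing has $O(n^2)$ segments. At every $s_{i,r}$ it has a junction with arms going up, down and left.

\emph{The pixels.} Let $\mathcal Z$ contain both coordinates of all segment endpoints, and the numbers $-1$, $1,\dots,n$ and $(n+1)/2$. Close $\mathcal Z$ under $z\mapsto n+1-z$. Then $|\mathcal Z|=O(n^2)$. In increasing order, assign a band of $L$ pixel columns to each of $1,\dots,n$, and a band of one column to every other element of $\mathcal Z$. Leave one further column between consecutive bands, and treat the rows in the same way. This gives a square of odd side $L'\le nL+Kn^2$.

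Draw all rings and wires in black along the middle lines of the bands. By symmetry of $\mathcal Z$, the three outer wires end at midpoints of sides. Middle lines are at least two pixels apart. So the only new adjacencies are diagonal ones at bends and junctions, and each adds one edge and one triangle. They change neither connectivity nor $\chi$.

Now replace the $L\times L$ square at each $s_{i,r}$ by a switch. It touches the rest of the picture in exactly three edges. These join its pole to the inner wire, its top to $\Gamma_{i,r}$, and its bottom to $\Gamma_{i,r-1}$.

\emph{The state.} Suppose that all four switches on ring $i$ have state $g_i$. Then the wire arriving at $s_{i,r}$ is connected to $\Gamma_{i,r-g_i}$, and the other particle of that switch is a dead end. Contract every particle of every small switch to a point. This preserves the number of components and the Euler characteristic.

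Start from the two innermost wires and move outwards. Each ring attaches four different arcs to the four arriving wires, so we always have exactly two trees. Thus $\pi=\chi=2$, and \eqref{euler} shows that there are no holes. With $G=\sum_ig_i$, one tree contains the arcs $\Gamma_{h,-G}$ and $\Gamma_{h,1-G}$, and the other contains the remaining two. Hence $\Gamma_{h,1}$ is connected to $\Gamma_{h,0}$ if $G$ is even, and to $\Gamma_{h,2}$ if $G$ is odd. The arcs $\Gamma_{h,0}$ and $\Gamma_{h,2}$ are never connected. The whole picture is therefore a switch in state $G\bmod2$.

\emph{The leak.} To produce a given state, draw $(g_1,\dots,g_h)$ uniformly among the bit strings of that parity. Then draw the small switches independently from the corresponding laws. Let $Q_g$ be the joint law of four noisy switches in state $g$. Coupling them one by one gives $\mathrm{TV}(Q_0,Q_1)\le1-(1-\epsilon)^4$. The observations outside the small switches do not depend on the state. On the small switches, the two laws of the observations differ by
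\[
2^{1-h}\sum_{g\in\{0,1\}^h}(-1)^{g_1+\dots+g_h}\bigotimes_iQ_{g_i}=2^{1-h}(Q_0-Q_1)^{\otimes h}.
\]
Hence $\epsilon'=\mathrm{TV}(Q_0,Q_1)^h$. This last identity is the XOR lemma of Sahai and Vadhan (2003).
\end{proof}

Each use of Lemma \ref{L3} loses a factor $4$ in area, since four switches carry one bit. But the wires cost little until $n$ is comparable to $L$. We can thus nearly square the side at each step, and few steps are needed.

\begin{lemma}\label{L4}
For every $t\ge2$ there is a hidden switch with leak at most $\sigma^{-t}$ and area $L^2\le Ct\log^2t$.
\end{lemma}

\begin{proof}
Let $\tau\le1/(2\sigma)$ be the total variation distance between one white and one black observation. The two states of the elementary switch differ in $18$ observations, so its leak is at most $1-(1-\tau)^{18}$. Moreover,
\begin{equation}\label{start}
1-(1-\tau)^{72}\le\sigma^{-c},
\end{equation}
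because the left side is at most $\min\{1-(3/4)^{72},\,36/\sigma\}$. One use of Lemma \ref{L3}, with a large constant $n$, gives a hidden switch of side $L_0\le C$ and leak $\epsilon_0\le\sigma^{-5}\le1/(16\sigma)$.

Apply the lemma repeatedly, with parameters $n_1,n_2,\dots$. Put $\lambda_j=n_1\cdots n_j$ and $t_j=\lambda_j^2/4^j$. Since $n_j^2/4\ge4$, the successive leaks satisfy
\[
16\epsilon_j\le16(4\epsilon_{j-1})^{n_j^2/4}\le(16\epsilon_{j-1})^{n_j^2/4},
\]
and so $\epsilon_j\le\sigma^{-t_j}$. The sides satisfy
\[
\frac{L_j}{\lambda_j}\le\frac{L_{j-1}}{\lambda_{j-1}}+K\frac{n_j}{\lambda_{j-1}} .
\]
Choose $n_j=2^{1+2^{j-1}}$. Then $n_j/\lambda_{j-1}=2^{3-j}$ and $t_j=2^{2^{j+1}-2}$. Let $J$ be the first index with $t_J\ge t$. From $t_{J-1}<t$ we get $2^J<2+\log_2t$.

Now decrease $n_J$ to the smallest positive multiple of $4$ for which $t_J\ge t$ still holds. Then $t_J\le4t$. Since $\sum_{j\ge1}2^{3-j}=8$,
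\[
L_J^2\le(L_0+8K)^2\,4^Jt_J\le Ct\log^2t .\qedhere
\]
\end{proof}

Take the hidden switch of Lemma \ref{L4} with $t=3\ell$, so that its leak is at most $N^{-3}$. Join its pole to its top by a wire around the upper left corner, and add a white margin. This gives a tile of side $L+6$. In state $0$ the wire closes a cycle, and the tile has two particles and one hole. In state $1$ the tile has one particle and no hole.

After the threefold enlargement,
\[
M=\lfloor N/(3L+18)\rfloor^2\ge cN^2/(\ell\log^2\ell)
\]
tiles fit on the screen. Draw them independently, either all in state $0$ or all in state $1$, and leave the rest of the screen white. These pictures satisfy the bulk condition and have $2M$ and $M$ particles. Their noisy images are within $MN^{-3}\le1/N$ in total variation. Under one of the two laws, any estimator therefore errs by at least $M/2$ with probability at least $(1-1/N)/2$. This proves Part 2.

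\emph{Part III.} If the two laws are mutually singular, every pixel can be read without error. Otherwise $\tau<1$, and \eqref{start} holds with $\sigma$ replaced by $2$ and $c=c(F)$. Part II used nothing else about the noise distribution, so it gives the lower bound.

For the upper bound, let $a'=\mathbb E\arctan\varepsilon_v$ and $b'=\mathbb E\arctan(1+\varepsilon_v)$, so that $a'<b'$. The variables $(\arctan Y_v-a')/(b'-a')$ are independent and bounded, with means $x_v$. Apply Part 1 to them.
\end{proof}

\section{Application to three-dimensional images}

Cryo-electron tomography produces volumes. In a volume the rings can be stacked and need not be nested, and the two bounds meet. Consider the model of Section 1 on $\{1,\dots,N\}^3$, with $a=0$ and $b=1$. Two voxels are neighbours if they share a face.

\begin{theorem}\label{T4}
For $\mathcal N(0,\sigma^2)$ noise, $\sigma\ge2$ and $N\ge N_0$,
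\[
\frac{cN^3}{\ell}\le\inf_{\widehat\pi}\sup_x\|\widehat\pi-\pi(x)\|_2\le\frac{CN^3}{\ell},
\]
where the supremum is over all pictures. The upper bound holds for all independent centred noise with variances at most $\sigma^2$.
\end{theorem}

\begin{proof}
\emph{Part I.} Put $y_u=0$ outside the volume. Summing over connected subsets $A$ of the volume with $1\le|A|\le k$, let
\[
P(y)=\sum_A\ \prod_{u\in A}y_u\prod_{u\in\partial A}(1-y_u).
\]
Then $P(x)$ counts the particles of at most $k$ voxels, and so misses at most $N^3/(k+1)$ particles. The polynomial has degree at most $7k$ and weight at most $C^k$. The variance bound in the proof of Lemma \ref{L1}, with $N^3$ variables, shows that $P(Y)$ has standard deviation at most $N^{3/2}\sigma^{Ck}$. Take $k=\lfloor c\ell\rfloor$ with $c$ small.

\emph{Part II.} Fix one planar ring that carries four elementary switches. These also work when only face neighbours are adjacent. Stack $h$ translates of the ring in parallel planes, a large fixed distance apart. Join pole $r$ of ring $i$ to arc $r$ of ring $i-1$, using translates of the same four well-separated wires for all $i\ge2$. On the first ring, join pole $0$ to pole $1$, and pole $2$ to pole $3$. On the last ring, join arcs $0$ and $1$.

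With a white margin, this picture fits in a $C\times C\times Ch$ box. As in Lemma \ref{L3}, it has two particles if $\sum_ig_i$ is even, and one if the sum is odd. The two states of a ring differ in eight voxels. For uniform strings of the two parities, the noisy boxes are therefore within $(1-(1-\tau)^8)^h\le\sigma^{-ch}$ in total variation. This is at most $N^{-4}$ for $h=\lceil C\ell\rceil$. The volume holds at least $cN^3/\ell$ boxes, and we conclude as in Part II of the proof of Theorem \ref{T3}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{A} A. Ambainis, K. Balodis, J. Iraids, K. Khadiev, V. K\c{l}evickis, K. Pr\=usis, Y. Shen, J. Smotrovs and J. Vihrovs (2020). Quantum lower and upper bounds for 2D-grid and Dyck language. arXiv:2007.03402.

\bibitem{Ba} S. Balakrishnan, A. Rinaldo, D. Sheehy, A. Singh and L. Wasserman (2012). Minimax rates for homology inference. \emph{AISTATS}. arXiv:1112.5627.

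\bibitem{Be} T. Bendory, N. Boumal, W. Leeb, E. Levin and A. Singer (2019). Multi-target detection with application to cryo-electron microscopy. \emph{Inverse Problems} 35. arXiv:1903.06022.

\bibitem{CRT} B. Chazelle, R. Rubinfeld and L. Trevisan (2005). Approximating the minimum spanning tree weight in sublinear time. \emph{SIAM Journal on Computing} 34, 1370--1379.

\bibitem{F} O. Frank (1978). Estimation of the number of connected components in a graph by using a sampled subgraph. \emph{Scandinavian Journal of Statistics} 5, 177--188.

\bibitem{GL} R. D. Gill and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

\bibitem{KW} J. M. Klusowski and Y. Wu (2020). Estimating the number of connected components in a graph via subgraph sampling. \emph{Bernoulli} 26. arXiv:1801.04339.

\bibitem{LHS} M. Langovoy, M. Habeck and B. Sch\"olkopf (2013). Spatial statistics, image analysis and percolation theory. arXiv:1310.8574.

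\bibitem{MP} M. Minsky and S. Papert (1969). \emph{Perceptrons: An Introduction to Computational Geometry}. MIT Press.

\bibitem{SV} A. Sahai and S. Vadhan (2003). A complete problem for statistical zero knowledge. \emph{Journal of the ACM} 50, 196--249.

\bibitem{SE} M. F. Sykes and J. W. Essam (1964). Exact critical percolation probabilities for site and bond problems in two dimensions. \emph{Journal of Mathematical Physics} 5, 1117--1127.

\end{thebibliography}
\end{document}
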